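# The Oracle Complexity of Low-Rank Matrix Factorization under an Active Rank Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a $\mu$-strongly convex, $L$-smooth loss, $\mu<L$, over $d\times d$ positive semidefinite matrices of rank at most $r<d$. Zhou, Cao and Gu (2020) state that accelerated factored gradient descent converges linearly near any rank-$r$ optimal solution, whatever the gradient of the loss there. We show that no first-order method has this property, and we determine the worst-case complexity that replaces it. Let the solution have eigenvalues $s_1\ge\dots\ge s_r>0$, and let the gradient there have spectral norm at most $g<Ls_r$. With these parameters fixed, the number of first-order queries needed for accuracy $\epsilon$ is $\epsilon^{-\nu}$, up to constants and one logarithmic factor, where

$$\nu=(d-r)\Big(\tfrac12\#\{i:\mu s_i<g\}+\tfrac14\#\{i:\mu s_i=g\}\Big).$$

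The lower bound holds for randomized algorithms started within any fixed distance of a unique optimum. Thus linear convergence can be guaranteed exactly when $g<\mu s_r$. In that regime we prove a corrected local accelerated rate for the method of Zhou et al. with exact projections.

## 1 Introduction

Many low-rank estimators are defined by the problem

$$\min_{M\in\mathcal M_r}\mathcal L(M),\qquad \mathcal M_r=\{M\in\mathbb S^d:\ M\succeq0,\ \operatorname{rank}M\le r\},\tag{1.1}$$

and are computed through the factored problem

$$\min_{U\in\mathbb R^{d\times r}}\mathcal G(U):=\mathcal L(UU^\top).\tag{1.2}$$

Let $M^*=U^*U^{*\top}$ be an optimal solution of rank $r$, with nonzero eigenvalues $s_1\ge\dots\ge s_r$. Local analyses often assume that $M^*$ stays optimal when the rank constraint is dropped, so that $\nabla\mathcal L(M^*)\succeq0$. With noisy data or an underestimated rank, the constraint is typically *active*: $\nabla\mathcal L(M^*)$ has negative eigenvalues.

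Zhou, Cao and Gu (2020) proposed accelerated factored gradient descent (AFGD), and their analysis assumes nothing about $U^*$ beyond optimality. The gradient at the solution enters only through $\widehat L=L+\|\nabla\mathcal L(M^*)\|_2/s_1$. From an initial distance determined by $\mu,\widehat L,s_1,s_r$, their Corollary 4.3 gives the iteration complexity

$$O\Big((s_1/s_r)^{3/2}\sqrt{\widehat L/\mu}\,\log(1/\epsilon)\Big).\tag{1.3}$$

This raises the following question.

*How large can the gradient at the solution be before a good initialization stops being enough, and what does the problem cost beyond that point?*

Our contributions are as follows, with $g$ and $\nu$ as in the abstract.

- For $\mu s_r\le g<Ls_r$, every randomized first-order algorithm needs $\Omega((c/\epsilon)^\nu)$ queries in the worst case, from any fixed initialization radius. The constant $c$ does not depend on $d$, so the cost is exponential in $d$ at a fixed accuracy. In particular, (1.3) cannot hold in the stated generality.
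- For losses that are strongly convex and smooth on all of $\mathbb S^d$, a deterministic algorithm that knows the class parameters needs $O(\epsilon^{-\nu}\log(1/\epsilon))$ queries. Hence the exponent is exact.
- If $\nabla\mathcal L(M^*)\succ-\mu s_rI$, then AFGD with exact projections and adjusted parameters has a local accelerated rate. At $g=\mu s_r$, the warm-started problem is NP-hard even for $r=1$ and explicit quadratic losses.

For $s_1=\dots=s_r=1$, the dependence on $\epsilon$ is:

| Bound on $\Vert\nabla\mathcal L(M^*)\Vert_2$ | Worst-case number of queries |
|---|---|
| $g<\mu$ | $O(\log(1/\epsilon))$ |
| $g=\mu$ | $\widetilde\Theta(\epsilon^{-r(d-r)/4})$ |
| $\mu<g<L$ | $\widetilde\Theta(\epsilon^{-r(d-r)/2})$ |

Section 2 discusses earlier work. Section 3 gives the model and the hard instances, and Section 4 states the results. The proofs are in the appendices.

**Notation.** $\mathbb S^d$ is the space of symmetric matrices, and $A\succeq0$ includes symmetry. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the spectral norm. Eigenvalues $\lambda_i(\cdot)$ are in nonincreasing order. We set $[A,B]=AB-BA$, $\operatorname{skew}Z=(Z-Z^\top)/2$, $n=d-r$, $\ell=L-\mu$ and $\mathcal G^*=\mathcal G(U^*)$. The notation $\widetilde\Theta$ hides a factor $\log(1/\epsilon)$.

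Let $D(U,V)=\min_Q\|UQ-V\|$ over orthogonal $Q$, and let $\Pi_V(U)$ be a minimizing $UQ$. By the polar decomposition, $\Pi_V(U)$ lies in the convex cone $\Omega(V)=\{X:V^\top X\succeq0\}$.

## 2 Related Work

**Local convergence.** Bhojanapalli et al. (2016) analyzed factored gradient descent. Li and Lin (2020) obtained an accelerated rate when $M^*$ minimizes the loss over the whole PSD cone. Bi et al. (2022) enlarged the region of linear convergence when $M^*$ is a global minimizer of the loss. Feng and Yuan (2026) proved local acceleration under a Polyak–Łojasiewicz inequality.

The closest work on active constraints is that of Barber and Ha (2018) and Ha et al. (2020). They obtain local guarantees from conditions comparing $\|\nabla\mathcal L\|_2$ with $\mu s_r$, and the sufficiency of such a condition for linear convergence is due to them. We show that it is necessary for every algorithm, and we find the complexity when it fails.

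**Negative results.** Zhang et al. (2018) and McRae and Zhang (2026) constructed spurious local minima. Such examples obstruct local search, but do not bound the cost of arbitrary algorithms. Simchowitz et al. (2017) proved an $\Omega(\log d)$ matrix–vector lower bound for PCA. Gillis and Glineur (2011) proved that weighted low-rank approximation is NP-hard. We know of no earlier matching oracle bounds for (1.1) with $g\ge\mu s_r$.

**Techniques.** Global minimization of a smooth nonconvex function of $p$ variables takes $\Theta(\epsilon^{-p/2})$ queries (Nemirovski and Yudin, 1983). Our loss must stay convex, and the algorithm may query it outside $\mathcal M_r$. We therefore hide the optimum using midpoints, an idea taken from the hiding sets of integer programming (Kaibel and Weltge, 2015); see Basu et al. (2023) for oracle bounds in that setting. The new step is an estimate for averages of isospectral matrices, Lemma A.1, which yields the threshold and both exponents.

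## 3 Problem Setup and Hard Instances

### 3.1 Function class and oracle

Fix $1\le r<d$, $0<\mu<L$, $g\ge0$ and $s=(s_1,\dots,s_r)$ with $s_1\ge\dots\ge s_r>0$. Define

$$a=\#\{i:\mu s_i<g\},\qquad b=\#\{i:\mu s_i=g\},\qquad \nu=n(a/2+b/4).$$

**Definition 3.1.** The class $\mathcal F$ consists of the losses $\mathcal L$ such that:

1. $\mathcal L$ is $\mu$-strongly convex and $L$-smooth on $\mathbb S^d$;
2. problem (1.1) has an optimal solution $M^*$ with nonzero eigenvalues $s_1,\dots,s_r$ and $\|\nabla\mathcal L(M^*)\|_2\le g$.

The first condition implies the restricted strong convexity and smoothness used by Zhou et al. Adding $\frac\mu2\|\operatorname{skew}M\|^2$ extends such a loss to all square matrices with the same constants.

A *query* at any $M\in\mathbb S^d$ returns $\mathcal L(M)$ and $\nabla\mathcal L(M)$. One query therefore determines $\nabla\mathcal G(U)=2\nabla\mathcal L(UU^\top)U$. An algorithm knows $\mu,L,s,g$, chooses its queries adaptively, and outputs some $U\in\mathbb R^{d\times r}$. The output is an *$\epsilon$-solution* if $\mathcal G(U)-\mathcal G^*\le\epsilon$.

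### 3.2 The hard instances

Suppose $\mu s_r\le g<Ls_r$. Set $t=g/L\in(0,s_r)$ and

$$A_0=\operatorname{diag}(s_1,\dots,s_r,t,\dots,t),\qquad U_0=\begin{pmatrix}\operatorname{diag}(\sqrt{s_1},\dots,\sqrt{s_r})\\0\end{pmatrix}.$$

Let $I_a=\{i\le r:\mu s_i<g\}$ and $I_b=\{i\le r:\mu s_i=g\}$. For $x\in\mathbb R^{n\times b}$, let $\Xi_x$ be the skew-symmetric matrix with $x$ in the last $n$ rows and the columns $I_b$, with $-x^\top$ in the transposed position, and with zeros elsewhere. For $y\in\mathbb R^{n\times a}$, define $\Xi_y$ in the same way using the columns $I_a$. For $w=(x,y)$, put

$$Q_w=e^{\Xi_y}e^{\Xi_x},\qquad A_w=Q_wA_0Q_w^\top,\qquad U_w=Q_wU_0.$$

Given $\rho_0\in(0,1]$ and $\delta>0$, let $\mathcal X$ be a maximal $\delta$-separated subset of $\{\|x\|\le\rho_0\}$. Let $\mathcal Y$ be a maximal $\delta^2$-separated subset of $\{\|y\|\le\rho_0\}$. By volume comparison, $\mathcal W=\mathcal X\times\mathcal Y$ satisfies

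$$|\mathcal W|\ge(\rho_0/\delta)^{nb}(\rho_0/\delta^2)^{na}\ge(\rho_0/\delta)^{4\nu}.\tag{3.1}$$

Define

$$K_\circ=\operatorname{conv}\{(A_w+A_{w'})/2:\ w,w'\in\mathcal W,\ w\ne w'\},\qquad K_z=\operatorname{conv}(K_\circ\cup\{A_z\})\quad(z\in\mathcal W).$$

For $z\in\mathcal W\cup\{\circ\}$, the loss is

$$\mathcal L_z(M)=\frac\mu2\|M\|^2+\frac\ell2\operatorname{dist}^2\Big(M,\frac L\ell K_z\Big).\tag{3.2}$$

Half the squared distance to a closed convex set is convex and $1$-smooth. Hence each $\mathcal L_z$ is $\mu$-strongly convex and $L$-smooth.

## 4 Main Theory

### 4.1 Matching lower and upper bounds

**Theorem 4.1 (Lower bound).** Suppose $\mu s_r\le g<Ls_r$, and let $\rho>0$. There is $c>0$, depending only on $\mu,L,s,g,\rho$, such that the following holds for all $d>r$ and $0<\epsilon<c$. There is a finite family of losses in $\mathcal F$, each with a unique optimum $M^*=U^*U^{*\top}$ satisfying $D(U_0,U^*)\le\rho$. On a uniformly random member of this family, any randomized algorithm that is given $U_0$ and makes at most $T$ queries finds an $\epsilon$-solution with probability at most

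$$(T+1)(\epsilon/c)^\nu.$$

**Theorem 4.2 (Upper bound).** Let $g\ge0$ and $0<\epsilon\le1/2$. There is a deterministic algorithm that finds an $\epsilon$-solution for every $\mathcal L\in\mathcal F$ using at most $C\epsilon^{-\nu}\log(1/\epsilon)$ queries, where $C$ depends only on $d,\mu,L,s,g$. It queries only matrices in $\mathcal M_r$ and needs no initial point.

**Remark 4.3.** The two theorems determine the exponent for every $g<Ls_r$, and a warm start does not change it. For a flat spectrum and $\mu s_r<g<Ls_r$, the exponent is that of minimizing an arbitrary smooth function of $r(d-r)$ variables. This holds however close $L/\mu$ is to one. Also, taking $\epsilon=c/16$ in Theorem 4.1 shows that success probability $1/2$ needs at least $2^{d-r-1}-1$ queries, at an accuracy independent of $d$.

**Remark 4.4.** The range $g<Ls_r$ covers every possible size of a negative eigenvalue of $\nabla\mathcal L(M^*)$, except the endpoint. Indeed, stationarity gives $\nabla\mathcal L(M^*)M^*=0$. Replace the $r$-th eigenvector of $M^*$ by a unit vector $v\in\ker M^*$. Optimality and smoothness then give $0\le s_rv^\top\nabla\mathcal L(M^*)v+Ls_r^2$.

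**Remark 4.5.** The hard instances have $\widehat L\le2L$, and AFGD uses one query per iteration. Taking $\rho$ below the radius required by Zhou et al. and letting $\epsilon\to0$ contradicts (1.3).

The faulty step is their Lemma D.1. It bounds $|\langle\nabla\mathcal L(VV^\top),(U-V)(U-V)^\top\rangle|$ by a multiple of $\|\nabla\mathcal G(V)\|_2\|U-V\|^2$. Take $\mathcal L(M)=\frac12\|M-\operatorname{diag}(1,\theta)\|^2$ with $0<\theta\le1$, $V=e_1$ and $U=e_1+0.01e_2$. The first quantity is $10^{-4}\theta$ and the second is zero. Our lower bound does not apply to problems with $\nabla\mathcal L(M^*)\succeq0$, such as their noiseless matrix regression experiments.

### 4.2 Below and at the threshold

With exact Euclidean projections and step size $1/\beta$, AFGD starts at $X_0=V_0=U_0$, sets $\alpha=\sqrt{\gamma/\beta}$, and iterates

$$\begin{aligned}
Y_k&=(X_k+\alpha V_k)/(1+\alpha),\\
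V_{k+1}&=\operatorname{Proj}_{\Omega(U_0)}\big((1-\alpha)V_k+\alpha Y_k-(\alpha/\gamma)\nabla\mathcal G(Y_k)\big),\\
X_{k+1}&=\Pi_{U_0}\big(Y_k-\nabla\mathcal G(Y_k)/\beta\big).
\end{aligned}$$

Here $U_0$ denotes a general initial point. The next result needs only restricted assumptions.

**Theorem 4.6.** Suppose $\mathcal L$ is differentiable and, for all $M,M'\in\mathcal M_r$,

$$\mathcal L(M')\ge\mathcal L(M)+\langle\nabla\mathcal L(M),M'-M\rangle+\tfrac\mu2\|M'-M\|^2,\qquad\|\nabla\mathcal L(M')-\nabla\mathcal L(M)\|\le L\|M'-M\|.$$

Let $M^*$ be a rank-$r$ optimum with $\nabla\mathcal L(M^*)\succeq-\theta\mu s_rI$, where $0\le\theta<1$. Set $\gamma=(1-\theta)\mu s_r$ and $\beta=6Ls_1+2\|\nabla\mathcal L(M^*)\|_2$. If $D(U_0,U^*)\le\alpha\gamma/(96L\sqrt{s_1})$, then

$$\mathcal G(X_k)-\mathcal G^*\le(1-\alpha)^k\beta D^2(U_0,U^*).$$

**Remark 4.7.** The resulting iteration complexity is $O\big(\sqrt{s_1\widehat L/((1-\theta)\mu s_r)}\,\log(1/\epsilon)\big)$. By Theorem 4.1, no first-order method extends such a guarantee to $\theta=1$.

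Hardness at the threshold persists when the loss is given explicitly.

**Proposition 4.8.** Fix rationals $L>1$ and $0<\rho\le1$, and let $r=1$ and $\mu=s_1=g=1$. Consider rational quadratic losses promised to lie in $\mathcal F$, with a given initial point within distance $\rho$ of $U^*$. Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm finds an $\epsilon$-solution in time polynomial in the input length and $1/\epsilon$.

## 5 Conclusion

Within $\mathcal F$ and for $g<Ls_r$, each eigenvalue of the solution below $g/\mu$ adds $(d-r)/2$ to the exponent of $1/\epsilon$. Each eigenvalue equal to $g/\mu$ adds $(d-r)/4$. These are worst-case statements, and the hard family depends on $\epsilon$. We leave open whether the logarithm in Theorem 4.2 is necessary when $\nu>0$, and whether the same exponent holds under restricted strong convexity alone.

## A Proofs of the Main Results

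### A.1 Proof of Theorem 4.1

For $A\succeq0$, define

$$\Phi(A)=\mu\sum_{i\le r}\lambda_i(A)^2+L\sum_{i>r}\lambda_i(A)^2.$$

The key lemma says that averaging the matrices $A_w$ increases $\Phi$. We write $\operatorname{Var}x=\mathbb E\|x-\mathbb Ex\|^2$.

**Lemma A.1.** There are $\bar\rho,c_1>0$, depending only on $\mu,L,s,g$, such that the following holds. If $w=(x,y)$ is a finitely supported random variable with $\|x\|,\|y\|\le\rho_0\le\bar\rho$, then

$$\Phi(\mathbb EA_w)\ge\Phi(A_0)+c_1\big(\operatorname{Var}y+(\operatorname{Var}x)^2\big).$$

The proof is in Section B.1.

*Proof of Theorem 4.1.* Choose $\rho_0=\min\{1,\bar\rho,\rho/(3\sqrt{s_1})\}$. Since $\|e^\Xi-I\|\le\|\Xi\|$ for skew-symmetric $\Xi$, we have $\|U_w-U_0\|\le2\sqrt{2s_1}\,\rho_0\le\rho$. Set

$$\delta^4=256\epsilon/c_1,\qquad c=c_1\rho_0^4/256.$$

By (3.1), $|\mathcal W|\ge(c/\epsilon)^\nu>1$.

We first identify the optimum. Completing the square in (3.2) gives

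$$\mathcal L_z(M)=\min_{A\in K_z}\Big\{\frac L2\|M-A\|^2+\frac{L\mu}{2\ell}\|A\|^2\Big\}.\tag{A.1}$$

Every $A\in K_z$ is PSD, so the Eckart–Young theorem yields

$$\min_{\mathcal M_r}\mathcal L_z=\frac L{2\ell}\min_{A\in K_z}\Phi(A).\tag{A.2}$$

Let $z\in\mathcal W$. Each element of $K_z$ equals $\mathbb EA_w$ for a law that gives mass at most $1/2$ to every point other than $z$. By Lemma A.1, $\Phi$ exceeds $\Phi(A_0)$ there unless the law is a point mass, which must then be at $z$. Thus $A_z$ is the unique minimizer in (A.2).

Since $t<s_r$, the unique optimum of (1.1) is $M_z=U_zU_z^\top$. The optimal value is $\mathcal L^*=\frac L{2\ell}\Phi(A_0)$, for every $z\in\mathcal W$. At $M=M_z$ the minimum in (A.1) is attained at $A_z$, so

$$\nabla\mathcal L_z(M_z)=L(M_z-A_z)=-g(I-P_z),$$

where $P_z$ projects onto the range of $U_z$. Hence $\mathcal L_z\in\mathcal F$.

Next we bound $\mathcal L_\circ$ from below. Each element of $K_\circ$ equals $\mathbb EA_w$ for a law with all masses at most $1/2$. An independent copy $w'$ then differs from $w$ with probability at least $1/2$. So either $\mathbb P(y\ne y')\ge1/4$ or $\mathbb P(x\ne x')\ge1/4$. In the first case $\operatorname{Var}y=\frac12\mathbb E\|y-y'\|^2\ge\delta^4/8$, and in the second $\operatorname{Var}x\ge\delta^2/8$. Lemma A.1, (A.2) and $L>\ell$ give

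$$\min_{\mathcal M_r}\mathcal L_\circ\ge\mathcal L^*+c_1\delta^4/128=\mathcal L^*+2\epsilon.\tag{A.3}$$

We now show that a query tests at most one candidate. For $M\in\mathbb S^d$, let $\pi$ be its projection onto $\frac L\ell K_\circ$. Say that $M$ *exposes* $z$ if

$$\big\langle M-\pi,\tfrac L\ell A_z-\pi\big\rangle>0.$$

If $M$ exposed two indices, their midpoint would violate the optimality condition for $\pi$. If $M$ does not expose $z$, that condition holds on all of $\frac L\ell K_z$. In this case $\pi$ is also the projection onto $\frac L\ell K_z$, so $\mathcal L_z$ and $\mathcal L_\circ$ have the same value and gradient at $M$.

Finally, fix the random seed and run the algorithm on $\mathcal L_\circ$. Its queries and its output $UU^\top$ expose at most $T+1$ indices. For any other $z$, the run on $\mathcal L_z$ is identical, and

$$\mathcal L_z(UU^\top)=\mathcal L_\circ(UU^\top)\ge\mathcal L^*+2\epsilon$$

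by (A.3). Averaging over $z$ and the seed bounds the success probability by $(T+1)/|\mathcal W|$. □

### A.2 Proof of Theorem 4.2

In this section, constants depend only on $d,\mu,L,s,g$. Since $\|\nabla\mathcal L(M)\|_2\le g+L\|M-M^*\|$, the map $\nabla\mathcal G$ is $C_0$-Lipschitz on $\{\|U-U^*\|\le1\}$. A gradient step of size $1/C_0$ cannot decrease $\mathcal G$ below $\mathcal G^*$. Therefore, for $\|U-U^*\|\le1/2$,

$$\|\nabla\mathcal G(U)\|\le C_0\|U-U^*\|,\qquad\|\nabla\mathcal G(U)\|^2\le2C_0(\mathcal G(U)-\mathcal G^*).\tag{A.4}$$

The algorithm enumerates the difficult directions and optimizes over the others. Let $W$ have full column rank, with $W^\top W$ diagonal and nonincreasing. Let $P_W$ project onto its range, and let $J_k$ project onto the last $k$ coordinates of $\mathbb R^r$. Define

$$\mathcal H=\{\Delta:\operatorname{skew}(W^\top\Delta)=0\},\qquad\mathcal E=\{(I-P_W)\Delta J_k:\Delta\in\mathbb R^{d\times r}\}\subset\mathcal H.$$

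For $0<\xi\le\delta$, take a $\xi$-net of the ball of radius $\delta$ in $\mathcal E$, with at most $(3\delta/\xi)^{kn}$ points. The *$(W,k,\delta,\xi)$-slices* are the balls

$$S_v=\{W+v+u:\ u\in\mathcal H\cap\mathcal E^\perp,\ \|u\|\le\delta\},$$

where $v$ ranges over the net.

Put $m_k=\min\{\mu s_r,\mu s_{r-k}-g\}$, omitting the second entry if $k=r$. Then $m_a\ge0$ and $m_{a+b}>0$. The next lemma gives an approximate form of star-convexity on one slice.

**Lemma A.2.** There are constants $\delta_0\in(0,1/6]$ and $C_1$ such that the following holds. Let $k\in\{a,a+b\}$ and $D(W,U^*)\le\delta\le\delta_0$, and replace $U^*$ by $\Pi_W(U^*)$. Then some $(W,k,\delta,\xi)$-slice $S$ contains the orthogonal projection $\widetilde U$ of $U^*$ onto its affine hull, with $\|\widetilde U-U^*\|\le\xi$. Moreover, every $U\in S$ satisfies $\|U-U^*\|\le3\delta$ and

$$\langle\nabla\mathcal G(U),U-\widetilde U\rangle\ge\tfrac12(\mathcal G(U)-\mathcal G^*)+(m_k-C_1\delta^2)\|U-U^*\|^2-C_1\xi^2.$$

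The proof is in Section B.2.

*Proof of Theorem 4.2.* Let $\zeta=c_2\epsilon^{1/4}$, where $c_2$ is a sufficiently small constant. The algorithm has two stages.

**Stage 1.** Write $m=m_{a+b}$, and fix $\delta_1\le\delta_0$ with $C_1\delta_1^2\le m/2$. Let $W$ range over a finite $\delta_1$-net of the compact set $\{U:U^\top U=\operatorname{diag}(s)\}$. This set contains a rotation of $U^*$.

On every $(W,a+b,\delta_1,\zeta)$-slice, run projected gradient descent with step size $\eta=\min\{1/(2C_0),1/m\}$. On the slice given by Lemma A.2, a step $U\mapsto U^+$ satisfies

$$\begin{aligned}
\|U^+-\widetilde U\|^2&\le\|U-\widetilde U\|^2-2\eta\langle\nabla\mathcal G(U),U-\widetilde U\rangle+\eta^2\|\nabla\mathcal G(U)\|^2\\
&\le(1-\eta m)\|U-\widetilde U\|^2+2\eta C_1\zeta^2.
\end{aligned}$$

The first inequality uses nonexpansiveness of the projection. The second uses Lemma A.2, (A.4) and $\|U-U^*\|\ge\|U-\widetilde U\|$.

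After $O(\log(1/\zeta))$ steps per slice, we have $O(\zeta^{-(a+b)n})$ endpoints. One of them is within $C_2\zeta$ of $U^*$, for a constant $C_2\ge1$, and so has full rank.

**Stage 2.** Rotate each full-rank endpoint to a matrix $W$ whose Gram matrix is diagonal and nonincreasing. Form its $(W,a,C_2\zeta,\zeta^2)$-slices, of which there are $O(\zeta^{-an})$.

On each slice $S$, run the center-of-gravity method. Starting from $S^0=S$, query the centroid $U_j$ of $S^j$ and set

$$S^{j+1}=\{U\in S^j:\langle\nabla\mathcal G(U_j),U-U_j\rangle\le0\}.$$

Stop if the gradient is orthogonal to the slice. A hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume on either side (Grünbaum, 1960). So, unless the method stops, $O(\log(1/\zeta))$ steps bring the volume below $\zeta^{2\dim S}\operatorname{vol}(S)$.

Consider the slice given by Lemma A.2. If the method did not stop, then by volume it removed some point $(1-\zeta^2)\widetilde U+\zeta^2U'$ with $U'\in S$. At the step $j$ that removed this point,

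$$\langle\nabla\mathcal G(U_j),U_j-\widetilde U\rangle\le\zeta^2\langle\nabla\mathcal G(U_j),U'-\widetilde U\rangle=O(\zeta^4),$$

where we used (A.4). If the method stopped at step $j$, the left side is zero. In both cases, Lemma A.2 and $m_a\ge0$ give $\mathcal G(U_j)-\mathcal G^*=O(\zeta^4)$, which is at most $\epsilon$ for small $c_2$.

The algorithm returns the queried point of least value. The total number of queries is $O(\zeta^{-(2a+b)n}\log(1/\zeta))=O(\epsilon^{-\nu}\log(1/\epsilon))$. □

### A.3 Proof of Theorem 4.6

The following lemma replaces Lemma A.1 of Zhou et al. It is proved in Section B.3.

**Lemma A.3.** Under the assumptions of Theorem 4.6, take $U^*=\Pi_{U_0}(U^*)$ and $R=\gamma/(12L\sqrt{s_1})$. Then $\nabla\mathcal G$ is $\beta$-Lipschitz on $\mathcal B=\{U:\|U-U^*\|\le R\}$. Moreover, for $U,V\in\mathcal B\cap\Omega(U_0)$,

$$\mathcal G(U)\ge\mathcal G(V)+\langle\nabla\mathcal G(V),U-V\rangle+\tfrac\gamma2\|U-V\|^2.$$

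*Proof of Theorem 4.6.* We use the Lyapunov function of Nesterov (2004), as Zhou et al. do:

$$\Psi_k=\mathcal G(X_k)-\mathcal G^*+\tfrac\gamma2\|V_k-U^*\|^2.$$

Since $\|U_0-U^*\|\le\alpha R/8$, we have $\Psi_0\le\beta\|U_0-U^*\|^2\le\gamma R^2/64$. All iterates lie in $\Omega(U_0)$.

Suppose that $X_k\in\mathcal B$ and $\Psi_k\le\Psi_0$. By Lemma A.3, $X_k$ and $V_k$ are within $R/4$ of $U^*$, and hence so is $Y_k$. With $G=\nabla\mathcal G(Y_k)$, the point $Y_k-G/\beta$ is within $R/2$ of $U^*$. The map $\Pi_{U_0}$ does not increase the distance to $U_0$, so $\|X_{k+1}-U^*\|\le R/2+2\|U_0-U^*\|\le R$.

Smoothness gives $\mathcal G(X_{k+1})\le\mathcal G(Y_k)-\|G\|^2/(2\beta)$. We also have

$$\begin{aligned}
\tfrac\gamma2\|V_{k+1}-U^*\|^2\le{}&\tfrac\gamma2(1-\alpha)\|V_k-U^*\|^2+\tfrac\gamma2\alpha\|Y_k-U^*\|^2+\tfrac1{2\beta}\|G\|^2\\
&+\langle G,(1-\alpha)(X_k-Y_k)+\alpha(U^*-Y_k)\rangle.
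\end{aligned}$$

This follows from nonexpansiveness, convexity of $\|\cdot\|^2$, and $\alpha(V_k-Y_k)=Y_k-X_k$.

Add the two bounds, and apply Lemma A.3 with $V=Y_k$ and $U\in\{X_k,U^*\}$. This gives $\Psi_{k+1}\le(1-\alpha)\Psi_k$, and the theorem follows by induction. □

### A.4 Proof of Proposition 4.8

*Proof.* We reduce from Exact Cover (Karp, 1972). In sign variables, this problem gives $F\in\{0,1\}^{p\times n}$ and asks for $\sigma\in\{\pm1\}^n$ with $F\sigma=v:=2\mathbf 1-F\mathbf 1$.

Index coordinates by $0,\dots,n$, and put $h=\rho/n$. Let $\mathcal A(M)$ list the linear forms

$$M_{ii}-h^2M_{00}\quad(1\le i\le n),\qquad\sum_iF_{ji}M_{0i}-hv_jM_{00}\quad(1\le j\le p).$$

Choose an inverse-polynomial rational $\omega\le1$ with $\omega\|\mathcal A\|_{\rm op}^2\le L-1$. Set $\mathcal L(M)=\frac12\|M-I\|^2+\frac\omega2\|\mathcal A(M)\|^2$. Then

$$\mathcal G(u)=\tfrac n2+\tfrac12(\|u\|^2-1)^2+\tfrac\omega2\|\mathcal A(uu^\top)\|^2.$$

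Suppose a solution $\sigma$ exists. Then $u^*=(1,h\sigma)/\sqrt{1+nh^2}$ is optimal, lies within $\rho$ of $e_0$, and satisfies $\nabla\mathcal L(M^*)=M^*-I$. So the promise holds with initial point $e_0$.

Take $\xi=h^2/(8(n+1))$ and $\epsilon=\omega\xi^2/2$. For an $\epsilon$-solution $u$, both $\|u\|^2-1$ and all entries of $\mathcal A(uu^\top)$ are at most $\xi$ in absolute value. Hence $(1+nh^2)u_0^2\ge1-(n+1)\xi$, which gives $u_0^2\ge1/4$.

The numbers $z_i=u_i/(hu_0)$ therefore satisfy $|z_i^2-1|\le4\xi/h^2$ and $\|Fz-v\|_\infty\le4\xi/h^2$. It follows that $\|F\operatorname{sign}(z)-v\|_\infty\le1/2$. By integrality, $\operatorname{sign}(z)$ is a solution. Running the algorithm for its polynomial time bound and checking this vector thus decides Exact Cover. □

## B Proofs of the Lemmas in Appendix A

### B.1 Proof of Lemma A.1

*Proof.* Here $O(\cdot)$ refers to the Frobenius norm, with constants depending only on $\mu,L,s,g$. Let $\bar A=\mathbb EA_w$. Let $\lambda$ and $\lambda^0$ be the eigenvalue vectors of $\bar A$ and $A_0$.

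For $i\le r-a-b$, the vector $e_i$ is an eigenvector of every $A_w$, with eigenvalue $s_i>g/\mu$. On the complement of these vectors, every $A_w$ has norm at most $g/\mu$. Hence $\lambda_i=s_i$ for these $i$. Put $\omega_i=g-\mu s_i>0$ for $i\in I_a$. Then

$$\begin{aligned}
\Phi(\bar A)-\Phi(A_0)&\ge2\mu\sum_{i\le r}s_i(\lambda_i-s_i)+2Lt\sum_{i>r}(\lambda_i-t)+\mu\|\lambda-\lambda^0\|^2\\
&=2\sum_{i\in I_a}\omega_i(s_i-\lambda_i)+\mu\|\lambda-\lambda^0\|^2,
\end{aligned}\tag{B.1}$$

where the equality uses $Lt=g$ and $\operatorname{tr}\bar A=\operatorname{tr}A_0$. We bound the two terms separately.

**The quadratic term.** For skew-symmetric $\Xi,\Xi'$ of norm $O(\rho_0)$, the exponential series gives

$$e^\Xi-e^{\Xi'}=\Xi-\Xi'+O(\rho_0\|\Xi-\Xi'\|).\tag{B.2}$$

Consequently,

$$A_w-A_{w'}=[\Xi_{x-x'}+\Xi_{y-y'},A_0]+O(\rho_0\|w-w'\|).$$

The commutator has norm at least $\sqrt2(s_r-t)\|w-w'\|$. So $\|A_w-A_{w'}\|\ge(s_r-t)\|w-w'\|$ when $\bar\rho$ is small. Taking $w'$ to be an independent copy of $w$, we obtain

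$$(s_r-t)^2\operatorname{Var}x\le\mathbb E\|A_w-\bar A\|^2=\|\lambda^0-t\mathbf 1\|^2-\|\lambda-t\mathbf 1\|^2\le2\|s\|\,\|\lambda-\lambda^0\|.\tag{B.3}$$

The last step uses convexity of $\|\cdot\|^2$ and $\|\lambda^0-t\mathbf 1\|\le\|s\|$. If $a=0$, then (B.1) and (B.3) prove the lemma.

**The linear term.** Suppose $a>0$. Choose a smooth, compactly supported function $\varphi$ such that $\varphi(u)=\omega_i(u-s_i)$ near $s_i$ for each $i\in I_a$, and $\varphi=0$ near the other eigenvalues of $A_0$. Let $f(A)=\operatorname{tr}\varphi(A)$. For small $\bar\rho$, Weyl's inequality gives

$$f(\bar A)=\sum_{i\in I_a}\omega_i(\lambda_i-s_i).$$

The gradient $\nabla f(A)=\varphi'(A)$ is $\|\varphi''\|_\infty$-Lipschitz in every dimension. Indeed, if $A$ and $A'$ have eigenpairs $(\kappa_i,u_i)$ and $(\kappa'_j,u'_j)$, then

$$\|\varphi'(A)-\varphi'(A')\|^2=\sum_{i,j}\big(\varphi'(\kappa_i)-\varphi'(\kappa'_j)\big)^2\langle u_i,u'_j\rangle^2\le\|\varphi''\|_\infty^2\|A-A'\|^2.$$

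Let $B_x=e^{\Xi_x}A_0e^{-\Xi_x}=A_0+O(\rho_0)$ and $\bar B=\mathbb EB_x$. For $i\in I_a$, we have $B_xe_i=s_ie_i$ exactly. Hence

$$f(\bar B)=0,\qquad\nabla f(\bar B)=\Gamma:=\sum_{i\in I_a}\omega_ie_ie_i^\top.$$

Put $\bar y=\mathbb Ey$, and write the orthogonal matrix $e^{-\Xi_{\bar y}}e^{\Xi_y}$ as $I+S$. By (B.2), $S=\Xi_{y-\bar y}+O(\rho_0\|y-\bar y\|)$. The matrix $\bar A$ is orthogonally similar to $\bar B+H$, where

$$H=\mathbb E\big[(I+S)B_x(I+S)^\top-B_x\big].$$

The expression inside the expectation equals $[\Xi_{y-\bar y},A_0]+O(\rho_0\|y-\bar y\|)$, and the commutator has mean zero. Thus $\|H\|^2=O(\rho_0^2\operatorname{Var}y)$.

Write $y_i$ for the column of $y$ belonging to $i\in I_a$. Then

$$\begin{aligned}
\langle\Gamma,H\rangle&=\mathbb E\sum_{i\in I_a}\omega_i\,(S^\top e_i)^\top(B_x-s_iI)(S^\top e_i)\\
&=-\sum_{i\in I_a}\omega_i(s_i-t)\,\mathbb E\|y_i-\bar y_i\|^2+O(\rho_0\operatorname{Var}y).
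\end{aligned}$$

The first equality uses orthogonality of $I+S$ and $(B_x-s_iI)e_i=0$. The second holds because $\Xi_{y-\bar y}^\top e_i$ is supported on the last $n$ coordinates, where $A_0$ acts as $tI$.

For small $\bar\rho$, it follows that

$$f(\bar A)=\langle\Gamma,H\rangle+O(\|H\|^2)\le-\tfrac12\min_{i\in I_a}\{\omega_i(s_i-t)\}\operatorname{Var}y.\tag{B.4}$$

Substituting (B.3) and (B.4) into (B.1) proves the lemma. □

### B.2 Proof of Lemma A.2

Let $P^*$ project onto the range of $U^*$, and define

$$q(\Delta)=\mu\|\Delta U^{*\top}\|^2-g\|(I-P^*)\Delta\|^2.$$

We need the following inequality. Its remainder is quartic in $\Delta$, which is the source of the exponent $1/4$ in the upper bound.

**Lemma B.1.** For $\mathcal L\in\mathcal F$, any $U$, and $\Delta=U-U^*$,

$$\langle\nabla\mathcal G(U),\Delta\rangle\ge\mathcal G(U)-\mathcal G^*+q(\Delta)-\mu\|\operatorname{skew}(U^{*\top}\Delta)\|^2-3L\|\Delta\|^4.$$

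*Proof of Lemma A.2.* Since $U^*\in\Omega(W)$, we can write $U^*-W=v^*+u^*$ with $v^*\in\mathcal E$ and $u^*\in\mathcal H\cap\mathcal E^\perp$. Both have norm at most $\delta$. Choose a net point $v$ within $\xi$ of $v^*$. Then $\widetilde U=W+v+u^*\in S_v$ is the required projection.

For $U\in S_v$, the difference $\Delta=U-U^*$ lies in $\mathcal H$ and satisfies $\|\Delta\|\le3\delta$. Moreover,

$$\|(I-P_W)\Delta J_k\|\le\xi,\qquad\|\operatorname{skew}(U^{*\top}\Delta)\|=\|\operatorname{skew}((U^*-W)^\top\Delta)\|\le\delta\|\Delta\|.$$

Let $J_k^*$ project onto the eigenspace of the $k$ smallest eigenvalues of $U^{*\top}U^*$. For $k\in\{a,a+b\}$, either $k\in\{0,r\}$ or $s_{r-k}>s_{r-k+1}$. Spectral projectors are locally Lipschitz across a fixed gap. So, for small $\delta_0$, both $\|J_k-J_k^*\|_2$ and $\|P_W-P^*\|_2$ are $O(\delta)$. With $\Delta_\perp=(I-P^*)\Delta$, this gives $\|\Delta_\perp J_k^*\|\le\xi+O(\delta\|\Delta\|)$.

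We also have

$$\begin{aligned}
q(\Delta)&=\mu\|P^*\Delta U^{*\top}\|^2+\operatorname{tr}\big(\Delta_\perp(\mu U^{*\top}U^*-gI)\Delta_\perp^\top\big)\\
&\ge m_k\|\Delta\|^2-(m_k+g)\|\Delta_\perp J_k^*\|^2.
\end{aligned}$$

Lemma B.1 now yields

$$\langle\nabla\mathcal G(U),\Delta\rangle\ge\mathcal G(U)-\mathcal G^*+(m_k-O(\delta^2))\|\Delta\|^2-O(\xi^2).$$

Finally, by (A.4),

$$\langle\nabla\mathcal G(U),\widetilde U-U^*\rangle\le\xi\|\nabla\mathcal G(U)\|\le\tfrac12(\mathcal G(U)-\mathcal G^*)+C_0\xi^2.$$

Subtracting this bound from the previous one proves the lemma. □

### B.3 Proof of Lemma A.3

*Proof.* Note that $R\le\sqrt{s_r}/12$. For $V\in\mathcal B$, we have

$$\|\nabla\mathcal L(VV^\top)-\nabla\mathcal L(M^*)\|\le3LR\sqrt{s_1}=\gamma/4.\tag{B.5}$$

For $U,V\in\mathcal B$ and $\Delta=U-V$, it follows that

$$\|\nabla\mathcal G(U)-\nabla\mathcal G(V)\|\le\big(2L(\|U\|_2+\|V\|_2)\|U\|_2+2\|\nabla\mathcal L(VV^\top)\|_2\big)\|\Delta\|\le\beta\|\Delta\|.$$

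Now suppose also that $U,V\in\Omega(U_0)$, and let $\bar U=(U+V)/2$. Since $U_0^\top\Delta$ is symmetric and $\|\bar U-U_0\|\le2R$, we have $\operatorname{tr}((\bar U^\top\Delta)^2)\ge-4R^2\|\Delta\|^2$. Using $UU^\top-VV^\top=\bar U\Delta^\top+\Delta\bar U^\top$, we get

$$\begin{aligned}
\tfrac12\|UU^\top-VV^\top\|^2&=\|\Delta\bar U^\top\|^2+\operatorname{tr}((\bar U^\top\Delta)^2)\\
&\ge\big((\sqrt{s_r}-R)^2-4R^2\big)\|\Delta\|^2\ge(s_r-3R\sqrt{s_1})\|\Delta\|^2.
\end{aligned}$$

Restricted strong convexity and (B.5) then give

$$\begin{aligned}
\mathcal G(U)-\mathcal G(V)-\langle\nabla\mathcal G(V),\Delta\rangle&\ge\langle\nabla\mathcal L(VV^\top),\Delta\Delta^\top\rangle+\tfrac\mu2\|UU^\top-VV^\top\|^2\\
&\ge(-\theta\mu s_r-\gamma/4+\mu s_r-\gamma/4)\|\Delta\|^2=\tfrac\gamma2\|\Delta\|^2.
\end{aligned}$$

This is the claimed inequality. □

## C Proof of the Lemma in Appendix B

*Proof of Lemma B.1.* Put $M=UU^\top$, $E=M-M^*$, $N=\Delta\Delta^\top$ and

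$$H=\nabla\mathcal L(M)-\nabla\mathcal L(M^*)-\mu E.$$

The function $\mathcal L-\frac\mu2\|\cdot\|^2$ is convex and $\ell$-smooth. The cocoercivity inequality for such functions (Nesterov, 2004, Theorem 2.1.5) gives

$$\langle\nabla\mathcal L(M),E\rangle\ge\mathcal G(U)-\mathcal G^*+\tfrac\mu2\|E\|^2+\tfrac1{2\ell}\|H\|^2.$$

Stationarity gives $\nabla\mathcal L(M^*)P^*=0$, so $\nabla\mathcal L(M^*)\succeq-g(I-P^*)$. By Young's inequality,

$$\langle\nabla\mathcal L(M),N\rangle\ge-g\|(I-P^*)\Delta\|^2+\mu\langle E,N\rangle-\tfrac1{2\ell}\|H\|^2-\tfrac\ell2\|N\|^2.$$

Since $\langle\nabla\mathcal G(U),\Delta\rangle=\langle\nabla\mathcal L(M),E+N\rangle$, adding these inequalities yields

$$\langle\nabla\mathcal G(U),\Delta\rangle\ge\mathcal G(U)-\mathcal G^*+\tfrac\mu2\|E+N\|^2-g\|(I-P^*)\Delta\|^2-\tfrac L2\|N\|^2.\tag{C.1}$$

Let $Z_s$ and $Z_a$ be the symmetric and skew-symmetric parts of $U^{*\top}\Delta$. Expanding $E+N=U^*\Delta^\top+\Delta U^{*\top}+2N$ gives

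$$\tfrac12\|E+N\|^2=\|\Delta U^{*\top}\|^2-\|Z_a\|^2+\|Z_s+2\Delta^\top\Delta\|^2-2\|N\|^2.$$

Substitute this into (C.1) and drop the nonnegative term $\mu\|Z_s+2\Delta^\top\Delta\|^2$. The lemma follows from $\|N\|\le\|\Delta\|^2$ and $2\mu+L/2\le3L$. □
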